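# Recovering the tropical type of a polytrope from its face poset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Améndola and Ferry classified the tropical types of full-dimensional polytropes by regular central subdivisions. A tropical type is defined through labelled covectors. We determine conditions under which unlabelled data give the same classification. Suppose that the facet graph is 3-connected, and that the polytrope comes from a DAG or is not a combinatorial product. Then its face poset and the parallelism of its edges determine its tropical type up to transposition. For polytropes with all $n(n-1)$ facets, parallelism of facets suffices, and the face poset alone suffices if the weights are also symmetric. A face poset with $n(n-1)$ facets carries fewer than $2^{7n/3}$ tropical types, and at most $2^{\lfloor (n-1)/3\rfloor}$ once a tropical vertex is marked. The last bound is attained for $n=3k+1\ge10$.

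## 1. Introduction

In logarithmic coordinates, a max-linear Bayesian network takes its values in a polyhedron
$$Q(c)=\{\,x\in\mathbb{TA}^{n-1}=\mathbb R^n/\mathbb R\mathbf 1 \mid x_j-x_i\le c(i,j)\text{ for all }i\ne j\,\}.$$
Here $c(i,j)\in\mathbb R\cup\{\infty\}$ is the weight of the arc $i\to j$ in a directed acyclic graph (DAG). With arbitrary digraphs allowed, these polyhedra are the *polytropes*. The transposed weights define $-Q(c)$.

A polytrope has two combinatorial types. The *tropical type* lists the covectors of a tropical hyperplane arrangement, so it refers to coordinates, generators and cells outside the polytrope. The *ordinary type* is the abstract poset of its nonempty faces.

**Example 1.1.** Let $n=3$, $a=x_2-x_1$ and $b=x_3-x_1$. The parallelogram $|a|,|b|\le1$ and the trapezoid $|a|\le1$, $-1\le b\le a+1$ are polytropes. They have the same ordinary type and different tropical types. They are told apart once we record which edges are parallel. ◊

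Tropical types go back to Develin and Sturmfels [DS], and polytropes were named by Joswig and Kulas [JK]. Jiménez and de la Puente [JP] found the six maximal classes in dimension three. Tran [Tr] described tropical types by Gröbner cones and noted that they refine ordinary types. Extending a result of Joswig and Schröter [JS], Améndola and Ferry proved the following classification.

**Theorem** ([AF, Theorem 3.9]). *Tropical types of full-dimensional polytropes in $\mathbb{TA}^{n-1}$ correspond bijectively to regular central subdivisions of the polytopes $\operatorname{conv}(\{0\}\cup\{e_j-e_i\mid i\to j\in G\})$, for $G$ a transitive digraph on $n$ nodes.*

We strengthen this by recovering the subdivision from much less than the covectors. The arcs that define facets form the *facet graph* $G^\flat$. A polytrope is a *combinatorial product* if its face poset is a direct product of two posets, each with more than one element.

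**Theorem 3.4.** *Let $P,P'\subseteq\mathbb{TA}^{n-1}$ be full-dimensional polytropes containing no line. Suppose that the facet graph of $P$ is 3-connected, and that this graph is acyclic or $P$ is not a combinatorial product. The following are equivalent.*

1. *Some isomorphism of the two face posets preserves parallelism of edges.*
2. *$P'$ is tropically equivalent to $P$ or to $-P$.*
3. *The two central subdivisions agree up to a permutation of coordinates and a global sign.*

Without 3-connectivity, we still recover the normal fan up to a linear map. For DAGs, only parallelism of the unbounded edges is used.

Call a polytrope *strict* if it has all $n(n-1)$ possible facets. Every maximal polytrope in the sense of [Tr] is strict. In this class, no information about edges is needed.

**Theorem 4.3.** *Let $P$ be strict and $n\ge3$. An isomorphism from its face poset to that of another polytrope in $\mathbb{TA}^{n-1}$ is induced by a permutation of coordinates and a global sign, provided that it preserves parallelism of facets. If $P$ has symmetric weights, this holds for every isomorphism.*

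Polytropes with symmetric weights are the Lipschitz polytopes of finite metric spaces. Vershik [Ve] proposed to classify metrics by the abstract face posets of their duals. Gordon and Petrov [GP] work with labelled faces, and Delucchi, Kühne and Mühlherr [DKM] enumerate labelled types and their orbits under permutations. By Theorem 4.3, these orbits are exactly Vershik's classes for strict metrics.

In general, the face poset alone does not suffice. We bound the remaining ambiguity.

**Theorems 5.2 and 5.3.** *Strict polytropes in $\mathbb{TA}^{n-1}$ with a given face poset have fewer than $2^{7n/3}$ tropical types. If a prescribed vertex is required to be a tropical vertex, they have at most $2^{\lfloor(n-1)/3\rfloor}$ types. For $n=3k+1\ge10$, the second bound is attained by simple polytropes, no two of which are equivalent even up to transposition.*

Among recent work, Criado and Santos [CS] determine the ordinary types of those polytropes that are zonotopes. Allamigeon, Chen, Gaubert and Goaoc [ACGG] count labelled tropical types in fixed dimension. We know of no earlier result that recovers tropical types from face posets in arbitrary dimension. Our local step, Lemma 3.1, adapts the known argument that a 2-level polytope is determined by its $0/1$ slack matrix [BFF+].

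**Outline.** Section 2 relates tropical types to normal fans. Section 3 treats parallel edges and Section 4 treats parallel facets. Section 5 concerns the face poset alone. Section 6 lists open questions.

## 2. Polyhedral preliminaries

Throughout, $n\ge3$, and polytropes are full-dimensional in $\mathbb{TA}^{n-1}$ and contain no line. The last condition says that $G^\flat$ is connected. Digraphs have *nodes* and *arcs*, while polyhedra have *vertices* and *edges*. Connectivity refers to the underlying simple graph, unless it is called strong.

### 2.1. Types and normal fans

We write $P=Q(c)$ with $c$ a Kleene star. Thus $c(i,i)=0$, the triangle inequalities hold, and $c(i,j)=\sup_{x\in P}(x_j-x_i)$. The *covector* of $x\in\mathbb{TA}^{n-1}$ consists of the pairs $(i,j)$ for which $j$ maximizes $x_j-c(i,j)$. Two polytropes are *tropically equivalent* if a pair of permutations, acting on first and second entries, matches their sets of covectors.

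The next lemma is a form of the classification in [AF]. We prove the version that we need.

**Lemma 2.1.** *Two polytropes are tropically equivalent if and only if their normal fans agree after a permutation of coordinates.*

*Proof.* For $z\in P$, let $D(z)=\{(i,j)\mid z_j-z_i=c(i,j)\}$. Apart from the diagonal, this set lists the roots $e_j-e_i$ in the normal cone at $z$, and these roots generate that cone. So the sets $D(z)$ and the normal fan determine each other. The sets $D(z)$ are exactly the covectors containing the diagonal.

For arbitrary $x$, put $z_i=\max_j(x_j-c(i,j))$. Then $z\in P$ and $z\ge x$. The covector of $x$ is $D(z)\cap([n]\times I)$, where $I=\{j\mid x_j=z_j\}$. Conversely, a set of this form is a covector whenever every $i$ occurs in it as a first entry: lower the coordinates of $z$ outside $I$. Hence the normal fan determines all covectors.

This description also shows that the diagonal is the only covector which is a perfect matching. The two permutations in a tropical equivalence are therefore equal. ∎

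Each maximal cell of the central subdivision of $P$ is the convex hull of the origin and the roots in a maximal normal cone. So the subdivision and the normal fan also determine each other.

### 2.2. Isomorphisms of face posets

We identify each facet with its arc $e=(i\to j)$, whose normal is $a_e=e_j-e_i$. For a DAG, the graph $G^\flat$ is the weighted transitive reduction [AF, Theorem 4.10]. The *tight set* $A(F)$ of a face $F$ is the set of facets containing it. As a graph on $[n]$, it has $\dim F+1$ components.

An *isomorphism* $\varphi\colon P\to P'$ will mean an isomorphism of face posets. Equivalently, it is a bijection of facets that matches the tight sets. It *preserves parallelism* on a class of pairs of faces if a pair in that class is parallel exactly when its image is.

**Definition 2.2.** An isomorphism $\varphi$ is *linear* if there is a linear automorphism $B$ of the span of the roots with $Ba_e=a_{\varphi(e)}$ for all facets $e$. It is *tropical* if $B$ or $-B$ is a permutation of coordinates.

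By Lemma 2.1, a tropical isomorphism exists if and only if $P'$ is tropically equivalent to $P$ or $-P$.

**Lemma 2.3.** *If the facet graph of $P$ is 3-connected, every linear isomorphism $P\to P'$ is tropical.*

*Proof.* The map $B$ induces an isomorphism between the cycle matroids of the two underlying simple graphs. Whitney's theorem [Wh], [Ox, Section 5.3] says that such an isomorphism comes from a bijection of nodes when one graph is 3-connected and the other has no isolated nodes. After renumbering, $Ba_e=\pm a_e$ for each facet $e$. If both signs occurred, the two eigenspaces would disconnect the matroid. So $B=\pm\mathrm{id}$. ∎

Some connectivity is necessary. The DAGs $1\to2\to3$ and $1\to2\leftarrow3$ give affinely isomorphic cones, whose tropical types differ even up to transposition.

## 3. Parallel edges

The tight set of an edge has two components, so the edge is parallel to a $0/1$ vector. For an edge $\varepsilon$ at a vertex $v$, let $u(v,\varepsilon)$ be the class of the $0/1$ vector pointing from $v$ along $\varepsilon$. Its pairing with any root lies in $\{0,\pm1\}$. Primes denote images under a fixed isomorphism $\varphi\colon P\to P'$.

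**Lemma 3.1.** *For each vertex $v$ there is an automorphism $B_v$ of the root lattice with $B_va_e=a_{e'}$ for all $e\in A(v)$. Its inverse transpose $U_v$ maps each $u(v,\varepsilon)$ to $u(v',\varepsilon')$.*

*Proof.* For $e\in A(v)$, the pairing $\langle a_e,u(v,\varepsilon)\rangle$ is $0$ if $\varepsilon\subseteq e$, and is $-1$ otherwise. So the matrix of these pairings is the same at $v$ and at $v'$. Both the normals and the edge directions span their respective spaces, which gives the linear maps $B_v$ and $U_v$. Finally, the roots of a connected spanning graph generate the root lattice. ∎

Thus every isomorphism is linear at each vertex. We first glue these local maps modulo 2.

**Theorem 3.2.** *Suppose that $P$ is not a combinatorial product. If $\varphi$ preserves parallelism of edges lying in a common 2-face, then $\varphi$ is linear.*

*Proof.* **Step 1: the local maps agree modulo 2.** Let $\varepsilon$ be a bounded edge with ends $v,w$, and put $u=u(v,\varepsilon)$. Then $U_vu=U_wu$.

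Let $\Phi\supset\varepsilon$ be a 2-face, with second edges $\alpha$ at $v$ and $\beta$ at $w$. A facet containing $\varepsilon$ but not $\Phi$ pairs to $-1$ with both $u(v,\alpha)$ and $u(w,\beta)$. Hence
$$u(w,\beta)=u(v,\alpha)+tu$$
for some $t$. Pairing with a facet that contains $\alpha$ but not $\Phi$ shows that $t\in\{0,\pm1\}$. Moreover, $t=0$ exactly when $\alpha$ and $\beta$ are parallel. The corresponding number for $P'$ is therefore congruent to $t$ modulo 2. So $U_v$ and $U_w$ agree modulo 2 on $u(w,\beta)$.

We claim that $u$ and these vectors $u(w,\beta)$ generate $\mathbb Z^n/\mathbb Z\mathbf 1$. Choose a complete flag
$$w=F_0\subset\varepsilon=F_1\subset\dots\subset F_{n-1}=P.$$
Put $\beta_1=\varepsilon$. For $k\ge2$, take a 2-face of $F_k$ through $\varepsilon$ that is not contained in $F_{k-1}$, and let $\beta_k$ be its second edge at $w$. Let $f_k$ be a facet containing $F_{k-1}$ but not $F_k$. The integer matrix $\langle a_{f_k},u(w,\beta_l)\rangle$ is triangular with diagonal entries $-1$. This proves the claim.

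Thus $B_v\equiv B_w \pmod 2$. The bounded edges connect all vertices, and each facet contains a vertex. Fixing a vertex $v_0$, we obtain $a_{e'}\equiv B_{v_0}a_e\pmod2$ for every facet $e$.

**Step 2: the normals agree up to signs.** Take a spanning tree in $A(v_0)$. Express the vectors $a_e$ in the basis given by this tree, and the vectors $a_{e'}$ in the image basis. The two coordinate matrices are totally unimodular, and they have the same support by Step 1.

Camion's theorem states that two such matrices differ only by signs of rows and columns [Ox, Section 10.1]. After a linear change of coordinates for $P'$, we may therefore assume that
$$a_{e'}=s_ea_e,\qquad s_e\in\{\pm1\}.$$
Call $e$ positive or negative according to $s_e$. It remains to show that $P$ is a combinatorial product if both signs occur.

**Step 3: the signs split the face poset.** Write $A(v)=A_+(v)\sqcup A_-(v)$ according to sign. These two sets span the two eigenspaces of $B_v$. So the tangent cone at $v$ is a product, and each edge direction satisfies $U_vu=\pm u$. This sign is the same at both ends of a bounded edge, and we call it the sign of the edge. The positive edges at $v$ are exactly those lying in all facets of $A_-(v)$. In particular, $A_-$ is constant along positive edges, and likewise $A_+$ along negative edges.

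It follows that if two consecutive edges of a 2-face have the same sign, then so does the next edge. Hence the signs along a 2-face are constant or alternating.

In the alternating case, an interior angle $\theta$ of $\Phi$ becomes $\pi-\theta$ in $\Phi'$. The exterior angles of $\Phi$ and $\Phi'$ together then sum to $\pi$ times the number of vertices of $\Phi$. This total is $4\pi$ for a bounded face and at most $2\pi$ for an unbounded one. So an alternating 2-face with at least three vertices is a quadrilateral.

Two bounded edges of opposite signs at a vertex span a 2-face, since the tangent cone is a product. That face is an alternating quadrilateral. Using such quadrilaterals, any path between vertices $v$ and $w$ can be rearranged so that its positive edges come first. The vertex $x$ reached after the positive edges has
$$A(x)=A_+(w)\sqcup A_-(v).$$
Thus the two parts of the tight set of a vertex can be chosen independently. The normal cone at that vertex is the direct sum of the cones over the two parts. So the same independence holds for all tight sets, and the face poset is a product. ∎

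The hypothesis on products cannot be omitted from Theorem 3.2. Exchanging the parallel sides of the trapezoid in Example 1.1, while fixing the other two, is not linear. For DAGs there is no such exception if the unbounded edges are used.

**Proposition 3.3.** *Suppose that the facet graph of $P$ is acyclic. If $\varphi$ preserves parallelism of unbounded edges, then $\varphi$ is linear.*

*Proof.* The directions of the unbounded edges of a pointed polyhedron are the extreme rays of its recession cone. Let $u$ be the $0/1$ generator of such a ray for $P$. If $\langle a_e,u\rangle=0$, then $u$ is also extreme in the recession cone of the facet $e$. Hence $\langle a_e,u\rangle$ is $0$ when $e$ contains an unbounded edge of direction $u$, and is $-1$ otherwise.

The matrix of these pairings is therefore the same for $P$ and $P'$. It has rank $n-1$, because acyclicity makes the recession cone of $P$ full-dimensional. So its left kernel is the space of linear relations among the $a_e$, and also among the $a_{e'}$. ∎

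**Theorem 3.4.** *Suppose that the facet graph of $P$ is 3-connected, and that this graph is acyclic or $P$ is not a combinatorial product. For any polytrope $P'$, the following are equivalent.*

1. *Some isomorphism $P\to P'$ preserves parallelism of edges.*
2. *$P'$ is tropically equivalent to $P$ or to $-P$.*
3. *The two central subdivisions agree up to a permutation of coordinates and a global sign.*

*Proof.* By Section 2.1, both (2) and (3) say that a tropical isomorphism exists. Such an isomorphism preserves parallelism. Conversely, an isomorphism as in (1) is linear by Theorem 3.2 or Proposition 3.3, and then tropical by Lemma 2.3. ∎

## 4. Parallel facets and metrics

Now let $P=Q(c)$ be strict. Equivalently, $c$ is finite and $c(i,k)<c(i,j)+c(j,k)$ whenever $j\notin\{i,k\}$. Every polytrope isomorphic to $P$ is strict too, since it has the same number of facets.

Let $\operatorname{Out}(i)$ and $\operatorname{In}(i)$ be the sets of arcs with tail $i$ and head $i$. For a set $S$ of arcs, $-S$ denotes the set of reversed arcs. For $K\subseteq[n]$, let $P_K$ be defined by the restriction of $c$ to $K$.

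We collect some standard facts. For metrics, part (b) is a case of [GP, Theorem 3].

**Lemma 4.1.**

- (a) *No node is both a head and a tail in one tight set.*
- (b) *The facets $i\to j$ and $k\to l$ meet if and only if $c(i,j)+c(k,l)\le c(i,l)+c(k,j)$.*
- (c) *Both $\operatorname{Out}(i)$ and $\operatorname{In}(i)$ are tight sets of vertices. The tight set of every vertex meets one of them.*
- (d) *For $r\notin K$, each $z\in P_K$ extends to $P_{K\cup\{r\}}$. The smallest admissible $z_r$ makes an arc leaving $r$ tight, and the largest makes an arc entering $r$ tight.*

*Proof.* Part (a) follows from the strict triangle inequalities. For (b), impose the two equalities by adding reverse arcs with negated weights. The system is feasible exactly when there is no negative cycle. By the triangle inequalities, the only closed walk to check is $j\to i\to l\to k\to j$.

For (c), use the points $(c(i,j))_j$ and $(-c(j,i))_j$. The tight set of any vertex is connected and spanning, so it has an arc at $i$. In (d), the admissible values form the nonempty interval from $\max_{k\in K}(z_k-c(r,k))$ to $\min_{k\in K}(z_k+c(k,r))$. ∎

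The $n$ vertices with tight sets $\operatorname{Out}(i)$ are the *tropical vertices*. The next lemma recognizes them up to transposition.

**Lemma 4.2.** *Let $S$ be an oriented spanning tree such that $S$ and $-S$ are tight sets. Suppose that no facet in $S$ meets a facet in $-S$, and that every vertex of $P$ lies on a facet in $S\cup-S$. Then $S=\operatorname{Out}(i)$ or $S=\operatorname{In}(i)$ for some $i$.*

*Proof.* Let $\Gamma$ be the underlying tree. By Lemma 4.1(a), it suffices to show that $\Gamma$ is a star. Otherwise it contains a path, which we number $1,2,3,4$. After possibly exchanging $S$ and $-S$, the arcs $1\to2$, $3\to2$ and $3\to4$ lie in $S$.

The arc $1\to4$ is slack at the vertex of $S$, and $4\to1$ is slack at the vertex of $-S$. This gives the first two inequalities below. The last two follow from Lemma 4.1(b).
$$\begin{aligned}
c(1,2)+c(3,4)&<c(1,4)+c(3,2),\\
c(2,1)+c(4,3)&<c(4,1)+c(2,3),\\
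c(1,3)+c(4,2)&<c(1,2)+c(4,3),\\
c(3,1)+c(2,4)&<c(3,4)+c(2,1).
\end{aligned}$$
Adding all four shows that
$$c(1,3)+c(2,4)<c(1,4)+c(2,3)\quad\text{or}\quad c(4,2)+c(3,1)<c(4,1)+c(3,2).$$
Reversing the numbering exchanges these alternatives, so assume the first. Start at the vertex of $P_{\{1,3,4\}}$ with tight arcs $1\to3$ and $1\to4$, and choose $z_2$ as small as possible. We obtain a vertex of $P_{\{1,2,3,4\}}$ with tight set
$$\{1\to3,\ 1\to4,\ 2\to4\}.$$
This set avoids $S\cup-S$.

We now add the remaining nodes one at a time. Suppose that $K$ induces a subtree of $\Gamma$, and that $z$ is a vertex of $P_K$ whose tight set avoids $S\cup-S$. Choose $r\notin K$ with a $\Gamma$-neighbour $k\in K$. This neighbour is unique.

If $k$ is a tail in the tight set, extend $z$ by the smallest admissible $z_r$. If $k$ is a head, use the largest. The result is a vertex of $P_{K\cup\{r\}}$. By Lemma 4.1(a), neither arc between $r$ and $k$ is tight, so the new tight set still avoids $S\cup-S$. In the end we reach a vertex of $P$ that contradicts the hypothesis. ∎

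**Theorem 4.3.** *Let $P=Q(c)$ be strict and let $\varphi\colon P\to P'$ be an isomorphism. Then $\varphi$ is tropical in each of the following cases.*

1. *$\varphi$ preserves parallelism of facets.*
2. *$c(i,j)=c(j,i)$ for all $i,j$.*

*Proof.* Fix a node $v$ for $P'$, and let $S$ and $T$ be the preimages of $\operatorname{Out}(v)$ and $\operatorname{In}(v)$. They are tight sets of vertices and have $n-1$ arcs, so they are spanning trees. No facet of $S$ meets a facet of $T$, and every vertex lies on a facet of $S\cup T$.

We claim that $T=-S$. In case (1) this is immediate, so consider case (2). Facets with a common head or a common tail meet. Hence the tails of $S$ are the heads of $T$, and the heads of $S$ are the tails of $T$.

The digraph $S\cup T$ is strongly connected. To see this, let $I$ be a proper nonempty set of nodes. Choose $b\in\mathbb R^n$ with sum zero, negative on $I$ and positive elsewhere. At a vertex maximizing $b$, the vector $b$ is a nonnegative combination of tight roots. So each node of $I$ is a tail and each other node is a head. By Lemma 4.1(a), all tight arcs go from $I$ to its complement, and one of them belongs to $S\cup T$.

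Suppose that $S\cup T$ has a simple directed cycle of length greater than two. It alternates between matchings $M\subseteq S$ and $N\subseteq T$. The matchings $M$ and $-N$ have the same tails and the same heads. Evaluating at the vertex of $S$ gives $c(M)\le c(-N)$ for their total weights. The inequality is strict, since the tree $S$ cannot contain the cycle $M\cup-N$. In the same way, $c(N)<c(-M)$. This contradicts symmetry. Every arc of $S\cup T$ therefore lies on a 2-cycle, which proves the claim.

By Lemma 4.2, $\{S,T\}=\{\operatorname{Out}(\pi v),\operatorname{In}(\pi v)\}$ for some node $\pi v$. The map $\pi$ is injective because $n\ge3$. Distinct sets $\operatorname{Out}(v)$ are disjoint, whereas $\operatorname{Out}(i)$ and $\operatorname{In}(j)$ share an arc for $i\ne j$. So either $S=\operatorname{Out}(\pi v)$ for all $v$, or $S=\operatorname{In}(\pi v)$ for all $v$. Since $\operatorname{Out}(u)\cap\operatorname{In}(v)=\{u\to v\}$, the isomorphism is tropical. ∎

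For symmetric weights $P=-P$, so Theorem 4.3 has the following consequence.

**Corollary 4.4.** *Two strict metrics on $n$ points have combinatorially isomorphic Lipschitz polytopes if and only if a renumbering of the points matches their tight sets.*

## 5. The face poset alone

### 5.1. An upper bound

Isomorphisms survive a common perturbation of the weights.

**Lemma 5.1.** *Let $\varphi\colon Q(c)\to Q(c')$ be an isomorphism of strict polytropes, and assign a real number $y_e$ to each arc. Put $y'_{\varphi(e)}=y_e$. For small $\delta>0$, the same bijection of arcs is an isomorphism $Q(c+\delta y)\to Q(c'+\delta y')$ of strict polytropes. For generic $y$, these are simple.*

*Proof.* Strictness is an open condition. Each vertex of $Q(c+\delta y)$ lies near a vertex $v$ of $Q(c)$, where only the inequalities in $A(v)$ matter. So the tight sets of $Q(c+\delta y)$ are those of the systems
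$$\langle a_e,x\rangle\le y_e\qquad(e\in A(v)),$$
as $v$ varies. This is the usual description of a regular refinement [DRS, Section 2.3]. Lemma 3.1 identifies these systems with those for $c'$. For generic $y$, their tight sets are linearly independent. ∎

**Theorem 5.2.** *Let $P$ be strict and let $v$ be a vertex of $P$. The polytropes $P'$ admitting an isomorphism $P\to P'$ that sends $v$ to a tropical vertex have at most $2^{\lfloor(n-1)/3\rfloor}$ tropical types. The number of tropical types of all polytropes isomorphic to $P$ is at most*
$$\frac1n\binom{2n-2}{n-1}\,2^{\lfloor(n-1)/3\rfloor}<2^{7n/3}.$$

*Proof.* A polytrope has at most $\binom{2n-2}{n-1}$ vertices [DS], and each $P'$ has $n$ tropical vertices. So the second bound follows from the first by double counting.

An isomorphism $P\to P'$ gives a *labelling* of the facets of $P$ by arcs. This labelling determines the normal fan of $P'$. After renumbering nodes, we may assume that the facets through $v$ receive the labels $n\to1,\dots,n\to n-1$ in one fixed way. We count these labellings.

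Choose one set of weights for each labelling, and apply Lemma 5.1 to all of them with a common generic $y$. From now on, incidences refer to the common perturbed face poset.

Fix a labelling, with weights $c$. For $i\ne n$, the numbers $c(i,k)-c(n,k)$ are distinct. Listing the nodes $k$ by increasing value gives
$$i=k_0(i),\ k_1(i),\ \dots,\ k_{n-1}(i)=n,$$
where the first and last entries follow from strictness.

For a facet $g$ not through $v$, let $R(g)$ be the set of $k\ne n$ such that $g$ misses the facet $n\to k$. This set does not depend on the labelling. By Lemma 4.1(b),
$$R\bigl(i\to k_m(i)\bigr)=\{k_0(i),\dots,k_{m-1}(i)\}.\tag{1}$$
Call $m=|R(g)|$ the *level* of $g$. Each level contains exactly one facet with each tail $i\ne n$. By (1), the tails on levels $m$ and $m+1$ determine the heads on level $m$. On level $n-1$ all heads equal $n$. It therefore suffices to count the possible assignments of tails. On level 1 they are forced.

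Suppose that two labellings have the same tails on all levels up to $m$, where $1\le m\le n-2$. Mark the second by primes, so that $k_l(i)=k'_l(i)$ for $l<m$. Define a permutation $\pi$ by requiring that the facet of level $m+1$ with tail $i$ in the first labelling has tail $\pi(i)$ in the second.

Let $g$ be such a facet, with $j=\pi(i)\ne i$. The second labelling shows that $g$ meets every facet of level at most $m$ with tail $j$. By Lemma 4.1(a), applied in the first labelling,
$$i\notin\{k_1(j),\dots,k_m(j)\}.\tag{2}$$
Since $i\in R(g)=\{k'_0(j),\dots,k'_m(j)\}$, it follows that $k'_m(j)=i$. Exchanging the labellings gives $k_m(i)=j$. Consequently,
$$\{k_1(i),\dots,k_{m-1}(i)\}=R(g)\setminus\{i,j\}=\{k_1(j),\dots,k_{m-1}(j)\}.\tag{3}$$
Also, $\pi$ has no 2-cycle, since $\pi(j)=i$ would give $k_m(j)=i$, contrary to (2).

First let $m=1$. Every nontrivial cycle of $\pi$ is a cycle of length at least three of the map $i\mapsto k_1(i)$. Such cycles are disjoint, so there are at most $\lfloor(n-1)/3\rfloor$ of them. This leaves at most $2^{\lfloor(n-1)/3\rfloor}$ assignments of tails on level 2.

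It remains to show that $\pi$ is the identity when $m\ge2$. Suppose that $(i_1,\dots,i_p)$ is a cycle of $\pi$ with $p\ge3$, and read indices modulo $p$. By (3), the nonempty set $K=\{k_1(i_s),\dots,k_{m-1}(i_s)\}$ is independent of $s$. In particular, it avoids the cycle. Fix $k\in K$.

The facet of level $m$ with tail $i_s$ is $i_s\to i_{s+1}$ in the first labelling, and $i_s\to i_{s-1}$ in the second. The facet $i_{s-1}\to k$ has the same label in both. The second labelling shows that these two facets are disjoint. In the first, Lemma 4.1(b) then gives
$$c(i_s,i_{s+1})+c(i_{s-1},k)>c(i_s,k)+c(i_{s-1},i_{s+1}).$$
Summing over $s$ yields $\sum_s c(i_s,i_{s+1})>\sum_s c(i_s,i_{s+2})$.

On the other hand, $i_{s+2}$ lies outside $K\cup\{i_s,i_{s+1}\}$, so it comes after $i_{s+1}$ in the list of $i_s$. Thus
$$c(i_s,i_{s+1})-c(n,i_{s+1})<c(i_s,i_{s+2})-c(n,i_{s+2}).$$
Summing over $s$ gives the opposite inequality, a contradiction. ∎

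### 5.2. Many types with one face poset

The freedom left on level 2 does occur.

**Theorem 5.3.** *Let $n=3k+1$ with $k\ge3$. There are $2^k$ simple strict polytropes in $\mathbb{TA}^{n-1}$, each with a marked tropical vertex, whose face posets are isomorphic by maps respecting the marks. No two are tropically equivalent, even up to transposition.*

*Proof.* Split the nodes into parts $\{r\},V_1,\dots,V_k$, and identify each $V_a$ with $\mathbb Z/3$. Give weight $10$ to every *cross arc*, meaning an arc between different parts. Inside each triple, put $c(j,j+1)=2$ and $c(j,j-1)=3$. For $J\subseteq[k]$, let $c_J$ arise by transposing the weights inside the triples $V_a$ with $a\in J$. All these weights are strict.

**The tight sets.** A point lies in $Q(c_J)$ if and only if its restriction to each triple lies in the corresponding hexagon and $\max x-\min x\le10$. When equality holds, the tight cross arcs run from all minimizers to all maximizers.

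Within a part, coordinates differ by at most $3$, and the parts can be translated independently. A tight set therefore consists of a tight set in each hexagon, together with all arcs from a set $I^-$ to a set $I^+$. The conditions are as follows.

- The sets $I^-$ and $I^+$ are both empty or both nonempty, and no part meets both.
- If $I^+$ meets a triple, it does so in the set of maximizers of some point of the hexagon with the chosen tight set. The same holds for $I^-$ and minimizers.

For the untransposed hexagon, the possibilities up to rotation are these.

| Tight set | Points | Maximizers | Minimizers |
|---|---|---|---|
| $\varnothing$ | interior | any nonempty set | any nonempty set |
| $0\to1$ | $(0,2,t)$, $-1<t<3$ | any nonempty subset of $\{1,2\}$ | any nonempty subset of $\{2,0\}$ |
| $0\to2$ | $(0,t,3)$, $1<t<2$ | $\{2\}$ | $\{0\}$ |
| $0\to1,\ 0\to2$ | $(0,2,3)$ | $\{2\}$ | $\{0\}$ |
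| $0\to2,\ 1\to2$ | $(0,1,3)$ | $\{2\}$ | $\{0\}$ |

In every row, $M$ is a possible set of maximizers exactly when $M+1$ is a possible set of minimizers.

**The isomorphisms.** Transposing a hexagon reverses its tight arcs and exchanges maximizers with minimizers. Define a bijection $\psi_J$ of arcs by making three changes for each $a\in J$:

- reverse the arcs inside $V_a$;
- add $1$ to the head of each cross arc that enters $V_a$;
- subtract $1$ from the tail of each cross arc that leaves $V_a$.

By the table, $\psi_J$ is an isomorphism $Q(c_\varnothing)\to Q(c_J)$. It preserves $\operatorname{Out}(r)$.

Let $\rho$ number the nodes, starting with $r$ and then running through $V_1,\dots,V_k$. Choose a generic $y$ close to the vector with entries $-\rho(u)\rho(v)$ on cross arcs $u\to v$ and $0$ elsewhere. Lemma 5.1 gives isomorphic simple strict polytropes $P_J$, and we mark their vertices $\operatorname{Out}(r)$.

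On cross arcs, the perturbation vector for $P_J$ is close to $-\rho_J(u)\sigma_J(v)$. Here $\rho_J(j)=\rho(j+1)$ and $\sigma_J(j)=\rho(j-1)$ on the triples indexed by $J$, and $\rho_J=\sigma_J=\rho$ elsewhere.

**The types differ.** We recover $J$ from the tropical type using Lemma 4.1(b). Among three-element sets $K$, the triples $V_a$ are characterized by the property that every facet inside $K$ meets every facet inside its complement. The triples have this property because $3+10<20$. For any other $K$, choose $t\in K\cap V_a$ for some $a$, and then
$$t'\in V_a\setminus K,\qquad v\in K\setminus V_a,\qquad w\notin K\cup V_a.$$
The facets $t\to v$ and $w\to t'$ are disjoint, by the same inequality. So the type determines the triples and the node $r$.

Given distinct nodes $v,v'\ne r$, choose $u\ne r$ outside their triples, which is possible as $k\ge3$. The facets $r\to v$ and $u\to v'$ meet exactly when $\sigma_J(v)<\sigma_J(v')$. Likewise, $v\to r$ and $v'\to u$ meet exactly when $\rho_J(v)<\rho_J(v')$. The type thus determines both numberings, and transposition only exchanges them. Finally, $a\in J$ exactly when the numberings differ on the $a$-th triple. ∎

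Passing to the envelope of [DS] gives examples among max-linear Bayesian networks.

**Corollary 5.4.** *Let $n=3k+1$ with $k\ge3$. The complete bipartite DAG with $n$ sources and $n$ sinks carries $2^k$ simple polytropes with isomorphic face posets, no two of which are tropically equivalent up to transposition.*

*Proof.* For $P_J=Q(c)$, consider
$$E_J=\{(x,y)\in\mathbb{TA}^{2n-1}\mid y_j-x_i\le c(i,j)\text{ for all }i,j\}.$$
Given $(x,y)\in E_J$, put $z_j=\min_i(x_i+c(i,j))$. Then $z\in P_J$ and $y\le z\le x$, so every arc tight at $(x,y)$ is tight at $(z,z)$. The maximal tight sets of $E_J$ are therefore those of $P_J$ together with the $n$ diagonal arcs. They have $2n-1$ elements, so $E_J$ is simple and its face poset is independent of $J$.

The diagonal arcs are the only facets containing all vertices. A tropical isomorphism $E_J\to E_{J'}$ must preserve them as a set, and hence induces a tropical isomorphism $P_J\to P_{J'}$. Thus $J=J'$. ∎

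These facet graphs are acyclic and 3-connected. So parallelism cannot be dropped from Theorem 3.4, even for generic weights on a transitive DAG.

## 6. Outlook

For strict polytropes, the pairing of parallel facets is enough to pass from the ordinary type to the tropical type, up to transposition. Without that pairing, our bound is exact when a tropical vertex is marked and $n=3k+1\ge10$. For unmarked face posets we have not determined the exponential rate.

**Question 1.** Is the largest number of tropical types of strict polytropes with a common face poset equal to $2^{n/3+o(n)}$?

The proof of Corollary 4.4 uses the strict triangle inequalities throughout. It therefore says nothing about the remaining finite metrics.

**Question 2.** For an arbitrary finite metric, does the face poset of its Lipschitz polytope determine the normal fan up to a linear map, among Lipschitz polytopes?
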